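\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem,parskip}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\bar r}
\newcommand{\bX}{\bar X}
\newcommand{\bZ}{\bar Z}
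\newcommand{\bxi}{\bar\xi}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Lasry--Lions system and almost-everywhere smooth fit for mean-field
games with multi-dimensional singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the equilibria of the mean-field games of parametrisations of
Denkert and Horst, in which multi-dimensional singular controls have a non-linear
impact, by a forward-backward PDE system. It couples an HJB equation with gradient
constraints to a Fokker--Planck equation with measure-valued controls through
pointwise complementarity conditions. We assume $C^{1,1}$ data, bounded except for
the marginal costs. Volatility, impact and marginal costs are Lipschitz in time and
do not depend on the population. Either marginal costs grow with the cumulated
control, or impact and marginal costs are constant and the latter are positive. No
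ellipticity, convexity or commutativity is needed. A stochastic maximum principle
follows. If the initial law is absolutely continuous or the noise is uniformly
elliptic, we prove the second-order principle of smooth fit in every dimension: at
almost every point where control is exerted, the local average of the slack in the
gradient constraint vanishes quadratically, up to a logarithmic factor. For additive
elliptic dynamics, the Hessian of the value function along an optimal path is a
semimartingale that annihilates the direction of control at almost every time of
continuous intervention. Examples show that the exponent is optimal and that the
exceptional set cannot be removed.
\end{abstract}

\section{Introduction}

The theory of mean-field games (MFGs) goes back to Lasry and Lions \cite{LL} and to
Huang, Malham\'e and Caines \cite{HMC}. For regular controls it describes an
equilibrium in three ways: by a forward-backward PDE system \cite{LL}, by a
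forward-backward SDE \cite{CD}, and as a fixed point in a space of laws \cite{La}.
The third description gives existence under weak assumptions. The first two say what
the players do.

For singular controls the general theory is of the third kind. Relaxed equilibria
were constructed by Fu and Horst \cite{FH} and by Fu \cite{Fu}. Denkert and Horst
\cite{DH} allow the impact and the cost of an $l$-dimensional non-decreasing control
$\xi$ to depend on the state. With $Z=(X,\xi)$, their game is formally
\begin{equation}\label{formal}
\begin{cases}
1.&\text{take a flow $(m_t)$ of laws on $\R^d\times\R^l$ as given},\\
2.&\text{maximise }\E\big[g(m_T,Z_T)+\int_0^Tf(t,m_t,Z_t)\,dt-\int_0^Tc(t,Z_t)\,d\xi_t\big],\\
&\text{where }dX_t=b(t,m_t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t+\gamma(t,Z_t)\,d\xi_t,\\
3.&\text{require that the optimal $Z_t$ has law $m_t$}.
\end{cases}
\end{equation}
They give meaning to \eqref{formal} through parametrisations, which stop the clock
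while a jump is traversed, and they obtain an equilibrium by compactness. This does
not describe where the players intervene. Such descriptions are known in models with
one direction of control, see for instance \cite{CDGL,CDF,DLG}.

Our aim is an analytic characterisation in any dimension. Let $\Gamma_i=(\gamma_i,e_i)$
be the impact of the $i$-th control on $Z$, let $L^m$ be the uncontrolled generator,
and let $q_i(dt,dz)$ be the amount of the $i$-th control that the population spends at
$(t,z)$. One expects the system
\begin{equation}\label{formalsystem}
\begin{cases}
\min\{-\partial_tu-L^mu-f,\ c_1-\Gamma_1\cdot Du,\dots,\ c_l-\Gamma_l\cdot Du\}=0,\\
\partial_tm-(L^m)^*m+\sum_i\operatorname{div}(\Gamma_iq_i)=0,\\
(\partial_tu+L^mu+f)\,m=0,\qquad(c_i-\Gamma_i\cdot Du)\,q_i=0.
\end{cases}
\end{equation}
The last line is the difficulty. The derivatives of $u$ exist only almost everywhere.
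The measures $q_i$ charge a free boundary of unknown regularity, and $m$ may be
singular since no noise acts on $\xi$. Bertucci \cite{Be1,Be2} treats PDE systems for
MFGs of optimal stopping and impulse control with non-degenerate noise. For regular
controls with degenerate noise, complementarity is encoded in \cite{CGPT} by an
integral identity. We know of no earlier characterisation of the equilibria of
\eqref{formal} by \eqref{formalsystem}.

A closely related question is older. Since Bene\v s, Shepp and Witsenhausen \cite{BSW},
singular control problems have been solved by the \emph{principle of smooth fit}: at
the free boundary, the slack $c_i-\Gamma_i\cdot Du$ should vanish together with its
derivative in $x$. Regularity theory for gradient constraints, starting with
\cite{Ev}, typically gives bounded second derivatives, which is not enough. Soner and
Shreve proved the principle for convex problems in the plane \cite{SS1} and for convex
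problems with one direction of control \cite{SS2}; see \cite{FFRR} for the latter
situation in Hilbert spaces. Without convexity it can fail \cite{DFM}. We show that,
under our assumptions, the set where it fails carries no control effort.

In a first step, we derive an exact formula for the loss incurred by an arbitrary
parametrisation. It rests on a commutator estimate for semiconvex supersolutions that
is uniform in space, and can therefore be integrated against singular measures.

In a second step, we show that the equilibria correspond exactly to the solutions of
\eqref{formalsystem}, with the last line holding pointwise. To pass from the PDE to a
strategy we use $t+\sum_i\xi^i$ as the time variable, which turns the Fokker--Planck
equation into one with bounded coefficients. We also obtain a stochastic maximum
principle with state-dependent, non-commuting impact. For state-independent impact see
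\cite{CH,DM}.

In a third step, we prove smooth fit. Applying an optimal control to an initial state
shifted by $h$ loses at most $O(|h|^2)$. By the first step, this loss dominates the
slack integrated along the shifted path. As $h$ varies, the shifted paths fill a
neighbourhood of the optimal one.

Several ingredients are adapted from earlier work. Approximation by smooth
supersolutions is the basis of the duality method of Fleming and Vermes \cite{FV}.
Forward equations of singularly controlled processes were represented by Kurtz and
Stockbridge \cite{KS}; we deduce the version we need from \cite{Fi,Tr}. Testing
optimality against a translated competitor is the idea behind Santambrogio's
regularity via duality \cite{Sa}.

Section~\ref{sec:game} states the assumptions and results. Section~\ref{sec:regret}
proves the loss formula, Section~\ref{sec:system} the characterisation of equilibria,
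and Section~\ref{sec:fit} the principle of smooth fit. Section~\ref{sec:conclusion}
concludes. Two technical proofs are given in the appendices.

\textbf{Notation.} We put $n=d+l$, $z=(x,\xi)$, $\Sigma\xi=\xi^1+\dots+\xi^l$ and
\[
\cO=\R^d\times(-2,\infty)^l,\qquad\cO_R=\{z\in\cO:\Sigma\xi\le R\},\qquad
\cO_+=\R^d\times[0,\infty)^l.
\]
The game is played in $\cO_+$; the larger set leaves room for mollification. We write
$D$ for the gradient in $z$, $\|\varphi\|_{1,1}=\sup|\varphi|+\sup|D\varphi|+\operatorname{Lip}(D\varphi)$,
$A:B=\operatorname{tr}(AB^\top)$, and $\fint$ for an average. A function $\varphi$ is
semiconvex if $\varphi+C|z|^2$ is convex for some $C$, and $\partial\varphi$ is then its
subdifferential. Constants $C$ may change from line to line.

\section{The mean-field game}\label{sec:game}

\subsection{Parametrisations and equilibria}

The coefficients $b(t,m,z)\in\R^d$, $\sigma(t,z)\in\R^{d\times k}$,
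$\gamma(t,z)\in\R^{d\times l}$, $f(t,m,z)\in\R$, $g(m,z)\in\R$ and
$c(t,z)\in\R^{1\times l}$ are Borel functions. We denote the columns of $\gamma$ by
$\gamma_i$ and set
\[
\Gamma_i=(\gamma_i,e_i)\in\R^n,\qquad a=\sigma\sigma^\top,\qquad
L^m=b(t,m_t,z)\cdot D_x+\tfrac12a(t,z):D_x^2 .
\]

\begin{assumption}\label{A}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item As functions of $z\in\R^n$, the coefficients $b,\sigma,\gamma,f,g$ are bounded in
$\|\cdot\|_{1,1}$, uniformly in their other arguments.
\item $\sigma$ and $\gamma$ are Lipschitz in $t$, uniformly in $z$.
\item On each strip $\cO_R$, the function $c$ satisfies the conditions imposed on $\gamma$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{B}
One of the following holds.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\inf\{c_i(t,z):i\le l,\ t\le T,\ z\in\cO\setminus\cO_R\}\to\infty$ as $R\to\infty$.
\item\label{B2} $\gamma$ and $c$ are constant, and $c_i>0$ for every $i$.
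\end{enumerate}
\end{assumption}

A \emph{flow} is a Borel map $m:[0,T]\to\mathcal P(\cO_+)$. We identify two flows if they
agree at $T$ and at almost every $t$. Once a flow is fixed we drop it from the arguments
of $b,f,g$.

\begin{definition}
Fix a flow $m$. A \emph{parametrisation} $\nu$ started at time $t\in[0,T]$ consists of a
filtration $(\cG_s)_{s\in[0,1]}$ satisfying the usual conditions and continuous adapted
processes $\br$, $M$ and $\bZ=(\bX,\bxi)\in\cO$ such that
\begin{enumerate}[label=(\roman*)]
\item $\br$ is non-decreasing, $\br_0=t$ and $\br_1=T$;
\item $\bxi$ is non-decreasing in each component, $\bxi_0$ is deterministic and $\E|\bxi_1|<\infty$;
\item $M$ is an $\R^k$-valued martingale with $M_0=0$ and $\langle M\rangle=(\br-t)I$;
\item $d\bX=b(\br,\bZ)\,d\br+\sigma(\br,\bZ)\,dM+\gamma(\br,\bZ)\,d\bxi$.
\end{enumerate}
Its reward is
\[
J(m,\nu)=\E\Big[g(\bZ_1)+\int_0^1f(\br,\bZ)\,d\br-\int_0^1c(\br,\bZ)\,d\bxi\Big]\in[-\infty,\infty).
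\]
The \emph{value function} $u(t,z)$ is the supremum of $J(m,\nu)$ over all $\nu$ started
from $(t,z)$.
\end{definition}

To return to physical time, put $s_t=\inf\{s:\br_s>t\}\wedge1$, $\mathcal F_t=\cG_{s_t}$,
$Z_t=(X_t,\xi_t)=\bZ_{s_t}$ and $W_t=M_{s_t}$. Then $W$ is an $(\mathcal F_t)$-Brownian motion and
$M=W_{\br}$, as in \cite[Section 3.2]{DH}. The \emph{statistics} of $\nu$ are its flow
$\mu$ and its control intensities $q=(q_1,\dots,q_l)$, given by
\[
\mu_t=\operatorname{Law}(Z_t),\qquad\int F\,dq_i=\E\int_0^1F(\br_s,\bZ_s)\,d\bxi^i_s .
\]
Thus $q_i$ records both continuous interventions and the paths along which jumps are made.

We fix an initial law $m_{0-}=\lambda\otimes\delta_0$ with $\lambda\in\mathcal P(\R^d)$. A
parametrisation is \emph{optimal for $m$} if it maximises $J(m,\cdot)$ among those started
at time $0$ with $\bZ_0\sim m_{0-}$. It is an \emph{equilibrium} if, in addition, $\mu=m$.

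\begin{remark}\label{rem:DH}
Condition \ref{B2} is the classical setting of proportional costs. Condition \ref{B1}
covers coercive terminal penalties of the kind used in \cite{DH}. Indeed, subtracting
$\kappa(\Sigma\xi_T)$ from the reward, with $\kappa(v)=(1+v^2)^{p/2}$ and $p>2$, amounts to adding
$\kappa'(\Sigma\xi)$ to each $c_i$. Compared with \cite{DH}, we require bounded and smoother
data, and $\sigma$ may not depend on $m$. We do not require path-independent or monotone
jumps, or continuity in $m$.
\end{remark}

\subsection{The Lasry--Lions system}

Let $\cU$ be the class of bounded functions $u$ on $[0,T]\times\cO$ that are Lipschitz and
semiconvex in $z$, uniformly in $t$, and satisfy
\begin{equation}\label{time}
|u(t',z)-u(t,z)|\le C\,\frac{t'-t}{\sqrt{T-t}},\qquad0\le t<t'\le T.
\end{equation}
For $u\in\cU$ we define the \emph{slacks}
\[
w_0=-\partial_tu-L^mu-f,\qquad
w_i(t,z)=c_i(t,z)-\max_{p\in\partial u(t,z)}\Gamma_i(t,z)\cdot p,\quad i=1,\dots,l,
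\]
where $\partial u$ is the subdifferential in $z$. The maximum is the forward derivative of
$u$ in the direction $\Gamma_i$. So $w_1,\dots,w_l$ are defined everywhere and are lower
semi-continuous. For almost every $t$, the slack $w_0(t,\cdot)$ is a Radon measure on $\cO$.

\begin{definition}\label{def:system}
Let $u\in\cU$, let $m$ be a flow, and let $q_1,\dots,q_l$ be finite non-negative measures on
$[0,T]\times\cO_+$. We say that $(u,m,q)$ solves the \emph{Lasry--Lions system} if the
following holds.
\begin{enumerate}[leftmargin=4em]
\item[(HJB)] For almost every $t$ the measure $w_0(t,\cdot)$ is a function, and
\begin{align*}
\min\{w_0,w_1,\dots,w_l\}&=0&&\text{a.e.\ on }(0,T)\times\cO,\\
\min\{u(T,\cdot)-g,w_1(T,\cdot),\dots,w_l(T,\cdot)\}&=0&&\text{on }\cO.
\end{align*}
\item[(FP)] For every $\varphi\in C_b^2([0,T]\times\R^n)$,
\[
\int\varphi(T,\cdot)\,dm_T-\int\varphi(0,\cdot)\,dm_{0-}
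=\int_0^T\!\!\int(\partial_t+L^m)\varphi\,dm_t\,dt+\sum_i\int\Gamma_i\cdot D\varphi\,dq_i.
\]
\item[(C1)] For $m_t(dz)\,dt$-almost every $(t,z)$, we have
$\lim_{\rho\downarrow0}\fint_{B_\rho(z)}w_0(t,z')\,dz'=0$.
\item[(C2)] For each $i$ and $q_i$-almost every $(t,z)$, the two-sided derivative of
$u(t,\cdot)$ at $z$ in the direction $\Gamma_i(t,z)$ exists and equals $c_i(t,z)$.
\item[(C3)] $u(T,\cdot)=g$ holds $m_T$-almost everywhere.
\end{enumerate}
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:system}
Let Assumptions \ref{A} and \ref{B} hold. A pair $(m,q)$ is the statistics of an
equilibrium if and only if there is $u\in\cU$ such that $(u,m,q)$ solves the Lasry--Lions
system. In that case $u$ can be taken to be the value function for $m$.
\end{theorem}

In particular, the system has a solution whenever, in addition, the existence theorem
\cite[Theorem 4.1]{DH} applies. Under the assumptions of \cite[Theorem 4.2]{DH}, it also
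characterises the equilibrium flows of the game with Marcus-type dynamics.

The remaining results concern a best response to an arbitrary flow. They therefore apply
both to equilibria and to control problems without interaction. In the next statement $b$
and the columns $\sigma_j$ of $\sigma$ are extended by zeros to vectors in $\R^n$, and all
coefficients are evaluated at $(\br,\bZ)$.

\begin{corollary}[Maximum principle]\label{cor:smp}
Let Assumptions \ref{A} and \ref{B} hold, let $\nu$ be optimal for a flow $m$, and let $u$ be
the value function. There are a c\`adl\`ag process $p$, predictable processes $Q_j$ and a
local martingale $N$ orthogonal to $M$ such that $p_1=Dg(\bZ_1)$ and
\[
dp=-\Big(Db^\top p+\sum_jD\sigma_j^\top Q_j+Df\Big)d\br
-\sum_i\big(D\Gamma_i^\top p-Dc_i\big)d\bxi^i+\sum_jQ_j\,dM^j+dN .
\]
Almost surely, $p_s\in\partial u(\br_s,\bZ_s)$ and $\Gamma_i\cdot p_s\le c_i$ for all $s$, and
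$\Gamma_i\cdot p_s=c_i$ for $d\bxi^i$-almost every $s$.
\end{corollary}

Condition (C2) says that the slack $w_i$ vanishes where the $i$-th control is used. The next
theorem says that its derivative in $x$ vanishes there too, in the sense of averages. Set
\[
A_\rho w_i(t,x,\xi)=\fint_{|y|<\rho}w_i(t,x+y,\xi)\,dy .
\]
The slacks of the value function are non-negative, so there is no cancellation in this average.

\begin{theorem}[Smooth fit]\label{thm:fit}
Let Assumptions \ref{A} and \ref{B} hold. Suppose that $\lambda$ is absolutely continuous, or
that $a\ge\kappa I$ for some $\kappa>0$. Let $\nu$ be optimal for a flow $m$, with intensities
$q$, and let $w_i$ be the slacks of the value function. For each $i=1,\dots,l$ there is a Borel
function $\theta_i>0$ such that
\begin{equation}\label{fit}
\int\theta_i\,A_\rho w_i\,dq_i\le\rho^2\qquad\text{for all }\rho\in(0,1].
\end{equation}
In particular, at $q_i$-almost every point,
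\begin{equation}\label{fitae}
\liminf_{\rho\downarrow0}\rho^{-2}A_\rho w_i<\infty\qquad\text{and}\qquad
A_\rho w_i=o\big(\rho^2\log^2\rho\big)\ \text{ as }\rho\downarrow0 .
\end{equation}
\end{theorem}

For additive dynamics the principle takes its classical form. We write $\xi^{i,c}$ for the
continuous part of $t\mapsto\xi^i_t$.

\begin{theorem}\label{thm:additive}
Let Assumption \ref{A} and \ref{B2} hold. Suppose that $\sigma$ is constant, that $a$ is
invertible, that $b$ does not depend on $z$, and that $f$ and $g$ do not depend on $\xi$. Let
$\nu$ be optimal for a flow $m$, and let $u=u(t,x)$ be the value function.
\begin{enumerate}[label=(\roman*)]
\item We have $u(t,\cdot)\in C^{1,1}(\R^d)$ for $t<T$. For $q_i$-almost every $(t,x,\xi)$ with
$t<T$, the function $\gamma_i\cdot D_xu(t,\cdot)$ is differentiable at $x$ with gradient zero.
\item There is a c\`adl\`ag matrix-valued semimartingale $(P_t)_{t<T}$ such that, for almost
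every $t$, the Hessian $D_x^2u(t,X_t)$ exists and equals $P_t$ almost surely. Moreover, almost
surely,
\[
P_{t-}=P_t\quad\text{and}\quad P_t\,\gamma_i=0\qquad\text{for $d\xi^{i,c}$-almost every }t<T.
\]
\end{enumerate}
\end{theorem}

We do not claim that $u$ is of class $C^2$. This is false in the present generality, see
Example~\ref{ex:one}.

\section{The regret of a parametrisation}\label{sec:regret}

From now on Assumptions \ref{A} and \ref{B} are in force and a flow $m$ is fixed. We will use
the following consequence of \cite[Theorem 4.6.5]{Ku}. Consider an It\^o equation driven by
continuous semimartingales, whose coefficients are predictable random functions of the state,
uniformly bounded in $\|\cdot\|_{1,1}$. Then it generates a flow of $C^1$-diffeomorphisms. The
flow, its inverse and their first derivatives are jointly continuous in time and space.

\subsection{The value function}

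We call $u\in\cU$ a \emph{supersolution} if $w_0(t,\cdot)$ is a non-negative measure for almost
every $t$, if $w_1,\dots,w_l\ge0$ everywhere, and if $u(T,\cdot)\ge g$. Given $R>0$, we call a
parametrisation \emph{reduced} if
\[
\Sigma\bxi_1\le R\vee\Sigma\bxi_0\ \text{ a.s.\ under \ref{B1}},\qquad
\E\,\Sigma(\bxi_1-\bxi_0)\le R\ \text{ under \ref{B2}}.
\]
We denote by $\nu^h$ the parametrisation with the same $\br$, $M$ and $d\bxi$ as $\nu$, but with
initial state $\bZ_0+h$. The following proposition is proved in Appendix~\ref{app:value}.

\begin{proposition}\label{prop:value}
There are constants $R$ and $C$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every parametrisation that is not reduced is strictly improved by a reduced one with the
same initial condition.
\item Let $\nu$ be reduced. Let $h$ be $\cG_0$-measurable with deterministic $\xi$-component,
$|h|\le\delta\le1$ and $\bZ_0\pm h\in\cO$. Then
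\[
|J(m,\nu^h)-J(m,\nu)|\le C\delta,\qquad|J(m,\nu^h)+J(m,\nu^{-h})-2J(m,\nu)|\le C\delta^2 .
\]
\item The value function $u$ belongs to $\cU$ and is a supersolution. The supremum of
$J(m,\nu)$ over all $\nu$ started from $m_{0-}$ at time $0$ is at least $\int u(0,\cdot)\,dm_{0-}$.
\end{enumerate}
\end{proposition}

\subsection{The regret formula}

Let $\zeta$ be a smooth even probability density on $\R^n$, supported in $\bar B_1$ and positive on
$B_1$. A superscript $\eps$ denotes convolution in $z$ with $\zeta_\eps=\eps^{-n}\zeta(\cdot/\eps)$. All
mollified functions are considered at points whose distance to $\partial\cO$ exceeds $\eps$.

\begin{lemma}\label{lem:moll}
Let $u\in\cU$ be a supersolution and $\eps\le1$.
\begin{enumerate}[label=(\roman*)]
\item For almost every $t$, the slack $w_0(t,\cdot)$ is a function with $0\le w_0\le C(T-t)^{-1/2}$, and
\[
\sup_z\big|(\partial_t+L^m)u^\eps+f+w_0^\eps\big|\le C\sqrt\eps\,(T-t)^{-1/2}.
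\]
\item We have $c_i-\Gamma_i\cdot Du^\eps\ge-C\eps$. The limit
$w_i^\circ=\lim_{\eps\downarrow0}(c_i-\Gamma_i\cdot Du^\eps)$ exists everywhere, and $w_i^\circ\ge w_i$. It
vanishes at $(t,z)$ if and only if the two-sided derivative of $u(t,\cdot)$ at $z$ in the
direction $\Gamma_i$ exists and equals $c_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By semiconvexity, $H=D_x^2u(t,\cdot)+C_0I$ is a positive semi-definite matrix-valued measure
for some $C_0$. The non-negative measures $w_0$ and $\frac12a:H$ satisfy
\begin{equation}\label{aH}
w_0+\tfrac12a:H=-\partial_tu-b\cdot D_xu-f+\tfrac12C_0\operatorname{tr}a\le C(T-t)^{-1/2}.
\end{equation}
Hence both are functions obeying this bound.

The commutators of the convolution with the terms involving $b$ and $f$ are $O(\eps)$. For the
second-order term,
\[
a:D_x^2u^\eps(z)-(a:D_x^2u)^\eps(z)=\int\zeta_\eps(z-y)\,\big(a(z)-a(y)\big):H(dy)+O(\eps).
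\]
With $\Delta=\sigma(z)-\sigma(y)$ we have
$a(z)-a(y)=\Delta\sigma(y)^\top+\sigma(y)\Delta^\top+\Delta\Delta^\top$ and $|\Delta|\le C\eps$. Since $H$ is positive
semi-definite, the Cauchy--Schwarz inequality gives
\[
\big|(a(z)-a(y)):H\big|\le\sqrt\eps\;a(y):H+C\big(1+\eps^{-1/2}\big)\eps^2\operatorname{tr}H .
\]
The first term is controlled by \eqref{aH}. For the second we use
$(\operatorname{tr}H)^\eps=\operatorname{tr}D_x^2u^\eps+C_0d\le C/\eps$, which holds because $u$ is Lipschitz.
This proves (i).

(ii) Let $C_1$ be a bound for $\Gamma_i\cdot Du$. By Assumptions \ref{A} and \ref{B}, the function
$c_i\wedge C_1$ is Lipschitz on $\cO$. Therefore
$\Gamma_i\cdot Du^\eps\le(c_i\wedge C_1)^\eps+C\eps\le c_i+C\eps$.

Fix $(t,z)$ and let $\ell(y)=\max_{p\in\partial u(t,z)}p\cdot y$ be the directional derivative of $u$. Then
\[
Du^\eps(t,z)=-\int\frac{u(t,z+\eps y)-u(t,z)}\eps\,D\zeta(y)\,dy\ \longrightarrow\
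-\int\ell\,D\zeta\,dy=\int D\ell\;\zeta\,dy .
\]
As $D\ell\in\partial u(t,z)$ almost everywhere, $w_i^\circ=\int(c_i-\Gamma_i\cdot D\ell)\,\zeta\,dy$ is an
average of numbers that are at least $w_i\ge0$.

If $w_i^\circ=0$, then $\Gamma_i\cdot D\ell=c_i$ almost everywhere on $B_1$, and hence on $\R^n$ by
homogeneity. This gives $\ell(\pm\Gamma_i)=\pm c_i$, which is the stated differentiability.
Conversely, $\ell(\pm\Gamma_i)=\pm c_i$ forces $\Gamma_i\cdot p=c_i$ on $\partial u(t,z)$, so $w_i^\circ=0$.
\end{proof}

For a supersolution $u$ and a parametrisation $\nu$ we define the \emph{regret} $\cR(\nu)$ and the
process $V$ by
\[
\cR(\nu)=\E\,u(\br_0,\bZ_0)-J(m,\nu),\qquad
V_s=u(\br_s,\bZ_s)+\int_0^s\big(f\,d\br-c\,d\bxi\big).
\]

\begin{lemma}\label{lem:regret}
Let $u\in\cU$ be a supersolution. Let $\nu$ have statistics $(\mu,q)$ and $J(m,\nu)>-\infty$. Then $V$
is a supermartingale, and
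\begin{equation}\label{regret}
\cR(\nu)=\int\big(u(T,\cdot)-g\big)\,d\mu_T+\sum_i\int w_i^\circ\,dq_i
+\lim_{\eps\downarrow0}\iint w_0^\eps\,d\mu_t\,dt .
\end{equation}
All terms on the right are non-negative. Moreover, for small $\eps$ and a constant $C$ depending
on $\nu$,
\begin{equation}\label{rate}
\iint w_0^\eps\,d\mu_t\,dt\le\cR(\nu)+C\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
The function $u^\eps$ has bounded continuous derivatives in $z$ of all orders. It is absolutely
continuous in $t$, and $\partial_tu^\eps(t,\cdot)$ is bounded and Lipschitz with constants that are
integrable in $t$. A further mollification in time therefore shows that It\^o's formula applies to
$u^\eps(\br,\bZ)$. For stopping times $\tau\le\tau'$, Lemma~\ref{lem:moll}(i) gives
\begin{equation}\label{ito}
\E\Big[u^\eps(\br_\tau,\bZ_\tau)-u^\eps(\br_{\tau'},\bZ_{\tau'})-\int_\tau^{\tau'}\!f\,d\br
+\sum_i\int_\tau^{\tau'}\!\Gamma_i\cdot Du^\eps\,d\bxi^i\Big]
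=\E\int_\tau^{\tau'}\!w_0^\eps\,d\br+O(\sqrt\eps).
\end{equation}
The left side converges by Lemma~\ref{lem:moll}(ii) and dominated convergence. Thus
\[
\E[V_\tau-V_{\tau'}]=\sum_i\E\int_\tau^{\tau'}w_i^\circ\,d\bxi^i
+\lim_{\eps\downarrow0}\E\int_\tau^{\tau'}w_0^\eps\,d\br\ \ge0 ,
\]
so $V$ is a supermartingale. The choice $\tau=0$, $\tau'=1$ gives \eqref{regret}. With the same
choice, \eqref{rate} follows from \eqref{ito}, because $|u^\eps-u|\le C\eps$,
$\Gamma_i\cdot Du^\eps\le c_i+C\eps$ and $u(T,\cdot)\ge g$.
\end{proof}

The proof uses the state equation only on $[\tau,\tau']$. It therefore also applies to solutions
that are restarted from a shifted state at an intermediate parameter value.

\section{Equilibria and the Lasry--Lions system}\label{sec:system}

\subsection{The two equations}

\begin{lemma}\label{lem:hjb}
The value function satisfies \textup{(HJB)}.
\end{lemma}

\begin{proof}
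By Proposition~\ref{prop:value} and Lemma~\ref{lem:moll}, it remains to show that the two minima are
not positive.

Suppose that the terminal minimum is positive at $z_0$. By lower semi-continuity it is at least
some $\delta>0$ on a ball $B_\rho(z_0)$. A path started from $(T,z_0)$ either ends in this ball, or spends
at least $\rho/C$ units of control in it. By \eqref{regret}, every parametrisation started from $(T,z_0)$
has regret at least $\delta\min(1,\rho/C)$. This contradicts the definition of $u$.

For the interior equation we use the parabolic Alexandrov theorem \cite[Appendix 2]{Kr}: a function that
is convex in $z$ and monotone in $t$ has a second-order parabolic expansion at almost every point.
Locally, $u+C|z|^2-Ct$ is such a function. So at almost every $(t_0,z_0)$,
\[
u=\varphi_0+o\big(|t-t_0|+|z-z_0|^2\big),
\]
where $\varphi_0$ is affine in $t$ and quadratic in $z$, and has the same slacks at $(t_0,z_0)$ as $u$. We may
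also assume that $t_0$ is a Lebesgue point of $t\mapsto(b,f)(t,\cdot)$ for locally uniform convergence.

Suppose that all slacks are positive at $(t_0,z_0)$. Put $\varphi=\varphi_0+2\delta(t-t_0+|z-z_0|^2)$. Choose
first $\delta$ and then $\rho<\min(1,T-t_0)$ small. On $Q=[t_0,t_0+\rho]\times\bar B_\rho(z_0)$ we then have
\[
\varphi\ge u+\delta(t-t_0+|z-z_0|^2),\qquad\Gamma_i\cdot D\varphi\le c_i,\qquad
\int_{t_0}^t\sup_{\bar B_\rho(z_0)}\big((\partial_t+L^m)\varphi+f\big)\,dt'\le0 .
\]
Let $\nu$ start from $(t_0,z_0)$ and have finite reward. Let $\tau$ be the first parameter at which
$\br=t_0+\rho$ or $|\bZ-z_0|=\rho$. It\^o's formula for $\varphi$ and Lemma~\ref{lem:regret} give
$J(m,\nu)\le\E V_\tau\le u(t_0,z_0)-\delta\rho^2$. This again contradicts the definition of $u$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:super}.

\begin{lemma}\label{lem:super}
If $(m,q)$ satisfies \textup{(FP)}, then there is a parametrisation for the flow $m$, started from $m_{0-}$
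at time $0$, whose statistics are $(m,q)$.
\end{lemma}

\subsection{The characterisation}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Let $\nu$ be optimal for $m$ with statistics $(\mu,q)$, and let $u$ be the value function. By
Proposition~\ref{prop:value}(iii) and \eqref{regret} we have $\cR(\nu)=0$, so every term in \eqref{regret}
vanishes. This gives (C3) for $\mu$, and (C2) by Lemma~\ref{lem:moll}(ii).

By \eqref{rate}, the series $\sum_jw_0^{2^{-j}}$ is integrable against $\mu_t(dz)\,dt$. Its terms therefore tend
to zero almost everywhere for this measure. Since $w_0\ge0$ and $\zeta$ is bounded below on $B_{1/2}$, this implies
(C1) for $\mu$. If $\nu$ is an equilibrium, then $\mu=m$ and (FP) is It\^o's formula. Together with
Lemma~\ref{lem:hjb}, this shows that $(u,m,q)$ solves the system.

Conversely, let $(u,m,q)$ be a solution. The inequality $\Gamma_i\cdot Du(t,\cdot)\le c_i(t,\cdot)$ holds in the sense
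of distributions for almost every $t$, and hence for every $t$ by continuity. Since $\partial u$ is the convex hull
of the limiting gradients, $w_i\ge0$ everywhere. So $u$ is a supersolution, and by Lemma~\ref{lem:regret} every
parametrisation started from $m_{0-}$ has reward at most $\int u(0,\cdot)\,dm_{0-}$.

Let $\nu$ be given by Lemma~\ref{lem:super}. By (C2), the function $c_i$ is $q_i$-essentially bounded, so
$J(m,\nu)$ is finite. The first two terms in \eqref{regret} vanish by (C3) and (C2). The third vanishes by (C1), the
bound $w_0\le C(T-t)^{-1/2}$ and dominated convergence. Hence $\nu$ is optimal for $m$, and its flow is $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smp}]
By Proposition~\ref{prop:value}(i), the parametrisation $\nu$ is reduced. Let $\Psi$ be the invertible matrix
solution of
\[
d\Psi=Db\,\Psi\,d\br+\sum_jD\sigma_j\,\Psi\,dM^j+\sum_iD\Gamma_i\,\Psi\,d\bxi^i,\qquad\Psi_0=I .
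\]
Its supremum is square integrable by \eqref{gronwall} below. Define the c\`adl\`ag process $p$ by
\[
\Psi_s^\top p_s=\E\Big[\Psi_1^\top Dg+\int_s^1\Psi^\top\Big(Df\,d\br-\sum_iDc_i\,d\bxi^i\Big)\,\Big|\,\cG_s\Big].
\]
The Kunita--Watanabe decomposition and the product rule give the backward equation.

Fix $s$ and a unit vector $e$. For $h\in[0,1]$, restart the state at parameter $s$ from $\bZ_s+he$, keeping $\br$, $M$
and $d\bxi$. Let $J_s(h)$ be the conditional expectation of the remaining reward given $\cG_s$. By
Lemma~\ref{lem:regret},
\[
J_s(h)\le u(\br_s,\bZ_s+he),
\]
with equality at $h=0$ because $\cR(\nu)=0$. By \eqref{gronwall}, the restarted state equals
$\bZ+h\Psi\Psi_s^{-1}e$ up to an error whose supremum is $O(h^2)$ in $L^1$. Thus
$(J_s(h)-J_s(0))/h\to p_s\cdot e$ in $L^1$, and $p_s\cdot e$ is at most the forward derivative of $u$ in the direction
$e$.

Using countably many $e$ gives $p_s\in\partial u(\br_s,\bZ_s)$ almost surely. This extends to all $s$ at once, since $p$ is
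right-continuous and $\partial u$ has a closed graph. The inequality $\Gamma_i\cdot p_s\le c_i$ now follows from $w_i\ge0$.
The equality follows from (C2), which was shown above for every optimal $\nu$.
\end{proof}

\section{The principle of smooth fit}\label{sec:fit}

In this section $u$ is the value function and $\nu$ is optimal for $m$. In particular, $\nu$ is reduced and $\cR(\nu)=0$.

\subsection{The general case}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
\textbf{Step 1. \emph{The initial states.}} For $N\in\mathbb N$ let $E_N$ be the closed set of all $x\in\R^d$ with
\[
u(0,x+h,0)+u(0,x-h,0)-2u(0,x,0)\le N|h|^2\qquad\text{for all }|h|\le1 .
\]
We claim that $\lambda(\bigcup_NE_N)=1$. If $\lambda$ is absolutely continuous, this is Alexandrov's theorem for the
semiconvex function $u(0,\cdot,0)$. If $a\ge\kappa I$, then \eqref{aH} bounds $\operatorname{tr}H$, and hence
\begin{equation}\label{C11}
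|u(t,x+h,\xi)+u(t,x-h,\xi)-2u(t,x,\xi)|\le C(T-t)^{-1/2}|h|^2 .
\end{equation}
This holds for almost every $t$, and then for every $t<T$ by continuity. So $E_N=\R^d$ for large $N$.

\textbf{Step 2. \emph{Shifted paths.}} Let $\Phi_s$ be the stochastic flow on $\R^d$ of the equation for $\bX$, with $\br$, $M$
and $\bxi$ held fixed. Thus $\bX_s=\Phi_s(\bX_0)$. For $h\in\R^d$ with $|h|\le1$, put $\hat h=(h,0)\one_{E_N}(\bX_0)$. By the
definition of $E_N$, Proposition~\ref{prop:value}(ii) and $\cR(\nu)=0$,
\[
\cR(\nu^{\hat h})+\cR(\nu^{-\hat h})=\cR(\nu^{\hat h})+\cR(\nu^{-\hat h})-2\cR(\nu)\le(N+C)|h|^2 .
\]
Both regrets are non-negative. Applying \eqref{regret} to $\nu^{\hat h}$ and using $w_i^\circ\ge w_i\ge0$, we obtain
\begin{equation}\label{shift}
\E\Big[\one_{E_N}(\bX_0)\int_0^1w_i\big(\br_s,\Phi_s(\bX_0+h),\bxi_s\big)\,d\bxi^i_s\Big]\le(N+C)|h|^2 .
\end{equation}

\textbf{Step 3. \emph{Averaging over the shift.}} Let $\Omega_N$ be the event that $\bX_0\in E_N$ and that, for all $s\in[0,1]$, the
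map $\Phi_s$ is $N$-Lipschitz on $B_1(\bX_0)$ and $\Phi_s^{-1}$ is $N$-Lipschitz on $B_1(\bX_s)$. By Step 1 and the continuity
properties of the flow, $\PP(\Omega_N)\uparrow1$.

Let $\rho\le1/N$. On $\Omega_N$, the image of $B_{N\rho}(\bX_0)$ under $\Phi_s$ contains $B_\rho(\bX_s)$. Since $w_i\ge0$, a change of
variables gives
\[
A_\rho w_i(\br_s,\bZ_s)\le N^{2d}\fint_{|h|<N\rho}w_i\big(\br_s,\Phi_s(\bX_0+h),\bxi_s\big)\,dh\qquad\text{on }\Omega_N .
\]
Define $q_i^N$ by $\int F\,dq_i^N=\E[\one_{\Omega_N}\int_0^1F(\br,\bZ)\,d\bxi^i]$. By Fubini's theorem and \eqref{shift},
\[
\int A_\rho w_i\,dq_i^N\le C_N\,\rho^2 .
\]
As $\nu$ is reduced, $A_\rho w_i$ is bounded on the support of $q_i$, uniformly in $\rho$. After enlarging $C_N$, the estimate
therefore holds for all $\rho\le1$.

Since $q_i^N\uparrow q_i$, the function $\theta_i=\sum_N2^{-N}C_N^{-1}\,dq_i^N/dq_i$ is positive $q_i$-almost everywhere, and it
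satisfies \eqref{fit}. We set it equal to one on the remaining null set.

\textbf{Step 4. \emph{Pointwise bounds.}} The first claim in \eqref{fitae} is Fatou's lemma. By \eqref{fit}, the series
$\sum_j4^jj^{-2}A_{2^{-j}}w_i$ converges $q_i$-almost everywhere, so its terms tend to zero. The second claim follows because
$A_\rho w_i\le2^dA_{2^{-j}}w_i$ for $2^{-j-1}<\rho\le2^{-j}$.
\end{proof}

\subsection{The additive case}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
(i) By \eqref{C11}, we have $u(t,\cdot)\in C^{1,1}$ for $t<T$. Hence $w_i(t,\cdot)=c_i-\gamma_i\cdot D_xu(t,\cdot)$ is Lipschitz, say with
constant $K\ge1$. Suppose that $w_i(t,y)\ge\delta\rho$ for some $y\in B_\rho(x)$ and $\delta\le1$. Then $w_i\ge\delta\rho/2$ on
$B_{\delta\rho/(2K)}(y)$, and so $A_{2\rho}w_i(t,x)\ge(\delta/4K)^d\,\delta\rho/2$. Thus \eqref{fitae} implies
\begin{equation}\label{sup}
\sup_{B_\rho(x)}w_i(t,\cdot)=o(\rho)\qquad\text{for $q_i$-almost every $(t,x,\xi)$ with $t<T$},
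\end{equation}
which is (i). We prove (ii) in four steps.

\textbf{Step 1. \emph{The law of $X_t$ has a density for almost every $t$.}} We use the one-step approximation of Fournier and
Printems \cite{FP}. Let $t>0$ be a point of differentiability of $t\mapsto\E\,\Sigma\xi_t$. Then $X_t$ differs from
$X_{t-\delta}+\sigma(W_t-W_{t-\delta})$ by $O(\delta)$ in $L^1$. The latter variable has a density whose gradient has $L^1$-norm
$O(\delta^{-1/2})$. The mollifications $\pi_\eps$ of the law of $X_t$ therefore satisfy
\[
\|\pi_\eps-\pi_{\eps/2}\|_{L^1}\le C\big(\delta/\eps+\eps/\sqrt\delta\big).
\]
With $\delta=\eps^{4/3}$ the right side is $O(\eps^{1/3})$. So $(\pi_{2^{-j}})_j$ converges in $L^1$, which proves the claim.

\textbf{Step 2. \emph{The Hessian process.}} For $e\in\R^d$ and $h>0$ put
\[
S_t^h(e)=\frac{u(t,X_t+he)+u(t,X_t-he)-2u(t,X_t)}{h^2}-C_f|e|^2t,
\]
where $C_f$ bounds the Lipschitz constant of $Df$. The processes $X\pm he$ solve the state equation with the same control as $X$. Their
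processes $V$ are supermartingales, while that of $X$ is a martingale. The control costs cancel in the second difference, and the second
difference of $f$ is at least $-C_fh^2|e|^2$. Hence $S^h(e)$ is a c\`adl\`ag $(\mathcal F_t)$-supermartingale. By \eqref{C11} it is bounded on
each $[0,T']$ with $T'<T$, uniformly in $h$.

By Step 1 and Rademacher's theorem, there is a set $\mathbb T\subset(0,T)$ of full measure such that $D_x^2u(t,X_t)$ exists almost surely for each
$t\in\mathbb T$. Letting $h\downarrow0$ shows that $e^\top D_x^2u(t,X_t)e-C_f|e|^2t$ is a supermartingale on $\mathbb T$, for every $e$.

Taking right limits along a countable dense subset of $\mathbb T$ gives a symmetric c\`adl\`ag process $P$ such that each
$S_t(e)=e^\top P_te-C_f|e|^2t$ is a supermartingale. After removing countably many points from $\mathbb T$, we have
$P_{t-}=P_t=D_x^2u(t,X_t)$ almost surely for each $t\in\mathbb T$. In particular,
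\begin{equation}\label{grid}
S^h_\tau(e)\to S_\tau(e)\ \text{ in }L^1\quad\text{for every stopping time $\tau$ with finitely many values, all in }\mathbb T .
\end{equation}

\textbf{Step 3. \emph{Convergence at the times of continuous intervention.}} Fix $e$ and $T'\in\mathbb T$. For $v>0$ let
$\tau_v=\inf\{t:\xi^{i,c}_t\ge v\}$ and $\tau=\tau_v\wedge T'$.

Choose stopping times $\tau_j^+\downarrow\tau$ as in \eqref{grid}, bounded by $T'$. Then $S^h_\tau\ge\E[S^h_{\tau_j^+}\mid\mathcal F_\tau]$. Letting first
$h\downarrow0$ and then $j\to\infty$ gives $\E(S^h_\tau-S_\tau)^-\to0$.

Since $\xi^{i,c}$ is continuous, $\tau$ is announced by the times $\tau_{v(1-1/j)}\wedge T'(1-1/j)$. Rounding these up to fine grids, we obtain stopping
times $\tau_j^-\le T'$ as in \eqref{grid}, with $\tau_j^-\to\tau$ and $\PP(\tau_j^-\ge\tau)\le1/j$. Then $\E S^h_\tau\le\E S^h_{\tau_j^-}+C/j$, and so
$\limsup_h\E S^h_\tau\le\E S_{\tau-}$. The two bounds together give
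\[
\limsup_{h\downarrow0}\E|S^h_\tau-S_\tau|\le\E[S_{\tau-}-S_\tau].
\]
Each path of $P$ has countably many jumps, and $d\xi^{i,c}$ does not charge them. So $P_{t-}=P_t$ for $d\xi^{i,c}$-almost every $t$, and the right side
vanishes for almost every $v$. Integrating over $v$, we conclude that
\begin{equation}\label{conv}
\E\int_0^{T'}|S^h_t(e)-S_t(e)|\,d\xi^{i,c}_t\to0\qquad\text{as }h\downarrow0 .
\end{equation}

\textbf{Step 4. \emph{The boundary condition.}} The image of $d\xi^{i,c}\,d\PP$ under $(t,\omega)\mapsto(t,Z_t)$ is dominated by $q_i$. So \eqref{sup} holds at
$(t,X_t)$ almost everywhere for this measure. At such a point,
\[
u\big(t,X_t\pm h(e+\gamma_i)\big)-u(t,X_t\pm he)=\pm hc_i+o(h^2).
\]
Adding the two identities and using \eqref{conv} yields $(e+\gamma_i)^\top P_t(e+\gamma_i)=e^\top P_te$. Taking $e=0$ and then the basis vectors of $\R^d$ gives
$P_t\gamma_i=0$.
\end{proof}

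\subsection{Sharpness}

The first example shows that the exponent in \eqref{fit} is optimal, and that smooth fit can fail on the support of $q_i$. The failure occurs at a
repelling boundary, as in \cite{DFM}.

\begin{example}\label{ex:one}
Let $d=l=1$, $b=0$, $\sigma=\sqrt2$ and $\gamma=c=1$. Choose $f\in C_c^\infty(\R)$ with $f\le0$ on $(-\infty,1]$, $f\ge0$ on $[1,\infty)$, and
\[
f(0)<0,\qquad f'(1)>0,\qquad-\int_{-\infty}^0f=\int_1^\infty f=1 .
\]
Let $w(x)=-\int_x^0f$ for $x<0$, let $w=0$ on $[0,1]$, and let $w(x)=\int_1^xf$ for $x>1$. Let $g$ be a primitive of $1-w$. The function $u(t,x)=g(x)$ has slacks
$w_1=w$ and $w_0=-f\one_{(0,1)}$, so it is a supersolution.

Consider the strategy that waits while $X<0$, jumps from $[0,1]$ to $1$, and then reflects at $1$. By \eqref{regret} it has zero regret from every initial state. Hence
it is optimal and $u$ is the value function.

Let $\lambda$ be concentrated on $(-\infty,0)$. Then $q_1$ charges $\{x=1\}$, where $A_\rho w_1\sim f'(1)\rho^2/12$. The support of $q_1$ also meets $\{x=0\}$, where
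$A_\rho w_1\sim|f(0)|\rho/4$ and $u$ is not twice differentiable.
\end{example}

The second example shows that Theorem~\ref{thm:fit} needs an assumption on the initial law or the noise.

\begin{example}
Let $d=2$, $l=1$, $b=\sigma=f=0$, $\gamma=(1,0)^\top$, $c=1$ and $\lambda=\delta_0$. Put $g(x)=(1+\psi(x_2))\chi(x_1)$. Here $\psi$ and $\chi$ are smooth and bounded with bounded
derivatives, $\psi(v)=v$ near $0$, $\chi(v)=v$ on $[0,1]$, and $0\le\chi'\le1$. A jump from $(0,0)$ to $(1,0)$ is optimal. For $x_1\in(0,1)$ and small $x_2<0$ we have $u=g$ and
$w_1=|x_2|$. So $\liminf_\rho\rho^{-1}A_\rho w_1>0$ at $q_1$-almost every point.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{A} and \ref{B}, the equilibria of the MFG of parametrisations correspond exactly to the solutions of a Lasry--Lions system with pointwise
complementarity conditions. If the initial law has a density or the noise is uniformly elliptic, second-order smooth fit holds in the averaged sense at almost every point
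where control is exerted. Neither result uses convexity or any regularity of the free boundary.

Several questions remain. First, our proof of \eqref{time} needs a volatility that is Lipschitz in time, which excludes a dependence on a discontinuous flow. Second, we do
not treat state-dependent impact with bounded marginal costs, where the argument for semiconvexity breaks down. Third, it would be interesting to know whether
\eqref{fit} and a non-degeneracy condition imply regularity of the reflecting boundary.

\appendix

\section{Proof of Proposition~\ref{prop:value}}\label{app:value}

We use a standard Gronwall estimate. Write $Y^*=\sup_s|Y_s|$. Let $A$ be continuous, adapted and increasing, with $A_0=0$, $A_1\le K$ and $d\br\le dA$. Let $Y$, $F$ and $U$ be
continuous adapted processes with
\[
Y=F+\int\alpha\,dA+\int\varsigma\,dM,\qquad|\alpha|+|\varsigma|\le K(|Y|+|U|).
\]
Then
\begin{equation}\label{gronwall}
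\|Y^*\|_{L^p}\le C_K\big(\|F^*\|_{L^p}+\|U^*\|_{L^p}\big),\qquad p=1,2 .
\end{equation}
To see this, localise, stop when $A$ exceeds $v$, and apply the Burkholder--Davis--Gundy inequality and Gronwall's lemma in $v$. For $p=1$ one also uses
$(\int|Y|^2dA)^{1/2}\le\delta Y^*+\delta^{-1}\int|Y|\,dA$.

\textbf{Step 1. \emph{Reduction.}} Under \ref{B2}, the functions $f$ and $g$ are bounded and $\min_ic_i>0$. So for large $R$, a parametrisation that is not reduced is worse than doing
nothing.

Under \ref{B1}, let $\nu'$ be obtained by stopping the control at $\tau=\inf\{s:\Sigma\bxi_s\ge R\}\wedge1$. We apply \eqref{gronwall} with $A=\br-\br_0$ and
$F=\int_\tau^{\cdot\vee\tau}\Gamma\,d\bxi$. This gives $\E(\bZ-\bZ')^*\le C\,\E\,\Sigma(\bxi_1-\bxi_\tau)$, with $C$ independent of $R$. Hence
\[
J(m,\nu')-J(m,\nu)\ge\Big(\inf_{\Sigma\xi\ge R}\min_ic_i-C\Big)\,\E\,\Sigma(\bxi_1-\bxi_\tau).
\]
We choose $R$ so that the bracket is positive. This proves (i).

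From now on all parametrisations are reduced. We apply \eqref{gronwall} with $A=\br-\br_0+\Sigma(\bxi-\bxi_0)$ under \ref{B1}. Under \ref{B2} we take $A=\br-\br_0$, since the control terms cancel in
all differences. In both cases $A_1$ is bounded by a fixed constant.

\textbf{Step 2. \emph{Regularity in space.}} Let $\bZ^\pm$ be the states of $\nu^{\pm h}$. By \eqref{gronwall}, $\|(\bZ^\pm-\bZ)^*\|_{L^2}\le C\delta$. Every $\varphi\in C^{1,1}$ satisfies
\[
|\varphi(z^+)+\varphi(z^-)-2\varphi(z)|\le\|\varphi\|_{1,1}\big(|z^++z^--2z|+|z^+-z^-|^2\big).
\]
So \eqref{gronwall} with $U=|\bZ^+-\bZ^-|^2$ gives $\E(\bZ^++\bZ^--2\bZ)^*\le C\delta^2$. Under \ref{B1}, the total control is bounded and is spent in a fixed strip, where (A3) applies. Inserting these bounds into
the reward proves (ii). Taking suprema shows that $u$ is bounded, Lipschitz and semiconvex in $z$, uniformly in $t$.

\textbf{Step 3. \emph{Regularity in time.}} Let $t<t'\le T$ and $h=t'-t$. Let $\beta$ be the non-decreasing affine map of $[t,T]$ onto $[t',T]$. Its slope is $\kappa=1-h/(T-t)$, and $|\beta(v)-v|\le h$.

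Given $\nu$ started from $(t,z)$, define $\nu'$ started from $(t',z)$ by $\br'=\beta(\br)$, $M'=\sqrt\kappa\,M$ and $\bxi'=\bxi$. For $t'<T$ this correspondence is a bijection. For $t'=T$, every reward attainable from $(T,z)$
arises in this way, as one sees by adding a waiting phase.

Now \eqref{gronwall} applies to $\bX'-\bX$ with
\[
F=\int\big(\kappa\,b(\br',\bZ)-b(\br,\bZ)\big)d\br+\int\big(\sqrt\kappa\,\sigma(\br',\bZ)-\sigma(\br,\bZ)\big)dM
+\int\big(\gamma(\br',\bZ)-\gamma(\br,\bZ)\big)d\bxi .
\]
By (A2) and $1-\sqrt\kappa\le h/(T-t)$, the suprema of the last two integrals are at most $Ch/\sqrt{T-t}$ in $L^1$.

The first integral equals $\int\partial_vG(\br,\bZ)\,d\br$, where $G(v,z)=\int_v^{\beta(v)}b(v',z)\,dv'$. This function satisfies $\|G(v,\cdot)\|_{1,1}\le Ch$. It\^o's formula, applied to mollifications of $G$, therefore
bounds the supremum of the first integral by $Ch$ in $L^1$. No regularity of $b$ in time is needed here.

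The same argument applies to $f$. Using (A3) for the control costs, we obtain $|J(m,\nu')-J(m,\nu)|\le Ch/\sqrt{T-t}$. This gives \eqref{time}, so $u\in\cU$.

\textbf{Step 4. \emph{Concatenation.}} Consider an initial piece of a parametrisation that ends at a deterministic time $t'$ in a state $Z'$. Partition $\cO$ into countably many Borel cells of diameter at most $\delta$. For one point of
each cell choose a reduced $\delta$-optimal parametrisation started at $t'$, on independent probability spaces. Continue with the one that belongs to the cell of $Z'$. By (ii), the continuation earns at least
$\E\,u(t',Z')-C\delta$.

With an empty initial piece this gives the last claim in (iii). With an initial piece that follows $\Gamma_i$ at a frozen time, it gives $w_i\ge0$. Clearly $u(T,\cdot)\ge g$. With a waiting phase we obtain
\begin{equation}\label{wait}
u(t,z)\ge\E\Big[\int_t^{t+h}f\big(v,\Theta_v(z)\big)\,dv+u\big(t+h,\Theta_{t+h}(z)\big)\Big],
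\end{equation}
where $(\Theta_v)_{v\ge t}$ is the flow on $\R^n$ of the uncontrolled equation.

\textbf{Step 5. \emph{The inequality $w_0\ge0$.}} Almost every $t<T$ is both a point of weak$^*$ differentiability of $v\mapsto u(v,\cdot)\in L^\infty$ and a Lebesgue point of $v\mapsto(b,f)(v,\cdot)$ for locally uniform convergence. Fix such
a $t$ and a probability density $\psi\in C_c^\infty(\cO)$. If the initial state has density $\psi$, then the uncontrolled state at time $v$ has density
\[
\psi_v(y)=\E\big[\psi(\Theta_v^{-1}(y))\,|\det D\Theta_v^{-1}(y)|\big].
\]
By Fatou's lemma this is lower semi-continuous in $(v,y)$, and $\psi_t=\psi$. So for each $\delta>0$ we have $\psi_v\ge(\psi-\delta)^+$ when $v$ is close to $t$. In particular, $\psi_v\to\psi$ in $L^1$.

Put $\varphi=u(t+h,\cdot)$ and $H_h=D_x^2\varphi+C_0I\ge0$. We apply It\^o's formula to $\varphi^\eps$, replace $\psi_v$ by $(\psi-\delta)^+$ in the non-negative term $a:H_h^\eps$, and let $\eps\downarrow0$. For small $h$ this gives
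\[
\int\varphi\,(\psi_{t+h}-\psi)\,dz\ge\int_t^{t+h}\Big[\tfrac12\int(\psi-\delta)^+\,a:H_h(dz)
+\int\big(b\cdot D_x\varphi-\tfrac12C_0\operatorname{tr}a\big)\psi_v\,dz\Big]dv .
\]
Integrate \eqref{wait} against $\psi$, insert this bound and divide by $h$. By semiconvexity, as $h\downarrow0$ the measures $H_h$ converge vaguely to $H_0$, and $D_x\varphi\to D_xu(t,\cdot)$ in $L^1_{\rm loc}$. Letting $h\downarrow0$ and then $\delta\downarrow0$
yields $\int\psi\,w_0(t,dz)\ge0$. Hence $u$ is a supersolution. \qed

\section{Proof of Lemma~\ref{lem:super}}\label{app:super}

We use the superposition principle \cite[Theorem 2.6]{Fi}, \cite[Theorem 2.5]{Tr}. It states that a weakly continuous probability solution of a Fokker--Planck equation with bounded Borel coefficients is the marginal flow of a solution of
the associated martingale problem. The diffusion matrix may be degenerate. By concatenation, the result holds on $[0,\infty)$.

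\textbf{Step 1. \emph{Changing the clock.}} Set $b$, $\sigma$ and $\gamma$ to zero for $t\notin[0,T]$, and set $m_t=m_T$ for $t>T$. On $[0,\infty)\times\cO_+$ define
\[
\pi^0=m_t(dz)\,dt,\qquad\pi^i=q_i,\qquad\pi=\sum_{j=0}^l\pi^j,\qquad\alpha_j=\frac{d\pi^j}{d\pi}.
\]
We choose Borel versions of the densities on $\R^{1+n}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. The operator
\[
\mathcal A=\alpha_0(\partial_t+L^m)+\sum_i\alpha_i\,\Gamma_i\cdot D
\]
has bounded Borel coefficients. Let $\vartheta(t,z)=t+\Sigma\xi$. Since the noise acts only on $x$, we have $\mathcal A(\chi(\vartheta)\varphi)=\chi'(\vartheta)\varphi+\chi(\vartheta)\mathcal A\varphi$. So for $\chi\in C_c^\infty(\R)$ and $\varphi\in C_b^2(\R^{1+n})$,
equation (FP) gives
\[
\int\big(\chi'(\vartheta)\,\varphi+\chi(\vartheta)\,\mathcal A\varphi\big)\,d\pi=-\chi(0)\int\varphi(0,\cdot)\,dm_{0-}.
\]
Taking $\varphi=1$ shows that the image of $\pi$ under $\vartheta$ is Lebesgue measure on $[0,\infty)$. Hence $\pi=\int_0^\infty\pi_s\,ds$ with probability measures $\pi_s$ on $\{\vartheta=s\}$. The display then says that $\partial_s\pi_s=\mathcal A^*\pi_s$ with
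$\pi_0=\delta_0\otimes m_{0-}$. As the coefficients are bounded, $(\pi_s)$ has a weakly continuous version.

\textbf{Step 2. \emph{The parametrisation.}} The superposition principle gives a continuous process $Y=(\br,\bX,\bxi)$ with $Y_s\sim\pi_s$ and, on an extension of the probability space, a Brownian motion $B$ such that
\[
d\br=\alpha_0(Y)\,ds,\qquad d\bxi^i=\alpha_i(Y)\,ds,\qquad d\bX=b\,d\br+\sigma\,dM+\gamma\,d\bxi,\qquad
M=\int\sqrt{\alpha_0(Y)}\,dB .
\]
For Borel $F\ge0$ we have
\[
\E\int_0^\infty F(Y)\,d\br=\int F\,d\pi^0,\qquad\E\int_0^\infty F(Y)\,d\bxi^i=\int F\,dq_i .
\]
In particular $\E|\bxi_\infty|<\infty$, so $\br_s=s-\Sigma\bxi_s\to\infty$ and $S=\inf\{s:\br_s>T\}$ is finite. The measures $q_i$ do not charge $\{t>T\}$, so $\bZ$ is constant after $S$. The first identity then shows that $\bZ_S\sim m_T$, and that
$Z_t\sim m_t$ for almost every $t$.

Stopping at $S$ and mapping $[0,\infty]$ increasingly onto $[0,1]$ gives a parametrisation with statistics $(m,q)$. \qed

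\begin{thebibliography}{99}\small
\bibitem{BSW} V. E. Bene\v s, L. A. Shepp, H. S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics} 4 (1980).
\bibitem{Be1} C. Bertucci. Optimal stopping in mean field games, an obstacle problem approach. \emph{J. Math. Pures Appl.} 120 (2018).
\bibitem{Be2} C. Bertucci. Fokker--Planck equations of jumping particles and mean field games of impulse control. \emph{Ann. Inst. H. Poincar\'e C} 37 (2020).
\bibitem{CH} A. Cadenillas, U. G. Haussmann. The stochastic maximum principle for a singular control problem. \emph{Stochastics Stochastics Rep.} 49 (1994).
\bibitem{CDGL} L. Campi, T. De Angelis, M. Ghio, G. Livieri. Mean-field games of finite-fuel capacity expansion with singular controls. \emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{CDF} H. Cao, J. Dianetti, G. Ferrari. Stationary discounted and ergodic mean field games with singular controls. \emph{Math. Oper. Res.} 48 (2023).
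\bibitem{CGPT} P. Cardaliaguet, P. J. Graber, A. Porretta, D. Tonon. Second order mean field games with degenerate diffusion and local coupling. \emph{NoDEA} 22 (2015).
\bibitem{CD} R. Carmona, F. Delarue. Probabilistic analysis of mean-field games. \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{DFM} T. De Angelis, G. Ferrari, J. Moriarty. A nonconvex singular stochastic control problem and its related optimal stopping boundaries. \emph{SIAM J. Control Optim.} 53 (2015).
\bibitem{DLG} T. De Angelis, G. Livieri, M. Ghio. Integral equations for the optimal boundary surface of a mean-field game of capacity expansion. arXiv:2604.12061 (2026).
\bibitem{DH} R. Denkert, U. Horst. Extended mean-field games with multi-dimensional singular controls and non-linear jump impact. arXiv:2402.09317 (2024).
\bibitem{DM} F. Dufour, B. Miller. Maximum principle for singular stochastic control problems. \emph{SIAM J. Control Optim.} 45 (2006).
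\bibitem{Ev} L. C. Evans. A second order elliptic equation with gradient constraint. \emph{Comm. Partial Differential Equations} 4 (1979).
\bibitem{FFRR} S. Federico, G. Ferrari, F. Riedel, M. R\"ockner. Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces. Preprint (2024).
\bibitem{Fi} A. Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254 (2008).
\bibitem{FV} W. H. Fleming, D. Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.} 27 (1989).
\bibitem{FP} N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16 (2010).
\bibitem{Fu} G. Fu. Extended mean field games with singular controls. \emph{SIAM J. Control Optim.} 61 (2023).
\bibitem{FH} G. Fu, U. Horst. Mean field games with singular controls. \emph{SIAM J. Control Optim.} 55 (2017).
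\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{Kr} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.
\bibitem{Ku} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{KS} T. G. Kurtz, R. H. Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. \emph{Electron. J. Probab.} 6 (2001).
\bibitem{La} D. Lacker. Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.} 125 (2015).
\bibitem{LL} J.-M. Lasry, P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).
\bibitem{Sa} F. Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. \emph{J. Math. Anal. Appl.} 457 (2018).
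\bibitem{SS1} H. M. Soner, S. E. Shreve. Regularity of the value function for a two-dimensional singular stochastic control problem. \emph{SIAM J. Control Optim.} 27 (1989).
\bibitem{SS2} H. M. Soner, S. E. Shreve. A free boundary problem related to singular stochastic control: the parabolic case. \emph{Comm. Partial Differential Equations} 16 (1991).
\bibitem{Tr} D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21 (2016).
\end{thebibliography}

\end{document}
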